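# Portal Structure of Shortest Paths and its Application to the Asymptotic Price of Fully Distributed Multi-agent Formation Path Planning

Claude

*Autonomous unpublished manuscript*

*Abstract*— Suppose that $n$ indistinguishable agents must reach a goal formation on a graph without collisions and without a central planner. Each agent knows the graph, the goals, its own position and a common clock. Messages travel only along chains of agents at most two edges apart. We determine the best factor by which the total distance can approximate the centralized optimum, allowing an additive term $o(n)\tau$, where $\tau$ is the length of a shortest tree joining the goals. For every graph class closed under edge subdivision, the factor for randomized protocols is exactly $3-2/k$, where $k\ge1$ is largest such that every $K_{k,t}$ occurs as a minor in the class. For deterministic protocols it is $1$ if $k=1$ and $3$ otherwise. On grids, the randomized factor is $1$ without holes, $2$ with holes in the plane, and $3$ with holes in space. Our protocols come within any $\varepsilon>0$ of these factors and converge in $n+O(\ell/\varepsilon^4)$ steps, where $\ell$ is the largest start-goal distance. Their additive term is $O(\tau\log n)$, with a constant depending on $\varepsilon$ and on the class.

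## I. INTRODUCTION

A central planner can move $n$ indistinguishable agents into any formation on a connected graph with minimum total distance, within $n+\ell-1$ time steps [12]. Yu [10] showed that the optimal paths induce an ordering of the vertices, and used it to schedule the paths with communication over distance two. The assignment of goals remains centralized in that work, which points out that exact distance optimality cannot be had without global communication. This leaves a basic question: *how much distance is lost when the planner is removed altogether?*

In this paper, we answer the question asymptotically and with exact constants. We call the best achievable approximation factor the *price of locality*. Its definition allows an additive term for passing information across the goal formation, which does not depend on the start positions or on the size of the graph. Our main result, Theorem 14, gives the price for every class of graphs whose edges may be subdivided into arbitrary integer lengths. It is decided by the complete bipartite minors of the class. Theorem 15 treats grids, and Table I lists some cases.

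TABLE I. The price of locality.

| Graphs | Randomized | Deterministic |
|---|---|---|
| Trees; grids of fixed dimension without holes | $1$ | $1$ |
| 2D grids with holes; planar graphs; fixed genus | $2$ | $3$ |
| Treewidth at most $k$, for $k\ge 2$ | $3-2/k$ | $3$ |
| 3D grids with holes; all graphs | $3$ | $3$ |

The upper bounds rest on a structural property of shortest paths (Theorem 5). In a graph without a $K_{k+1,t}$ minor, at any fixed scale, a set of terminals has a proportional number of *portals* through which all nearby vertices reach it almost optimally. Moreover, each vertex needs only $k$ of the portals. In a planar map, therefore, an uninformed agent effectively has two directions to choose from. The agent walks to a randomly chosen portal, and because portals are few, the agents waiting at them can be connected cheaply. The protocols keep the convergence time $n+O(\ell)$ for fixed accuracy $\varepsilon$. Their messages can list all $n$ positions, and for graphs with an excluded minor the constant in the additive term is exponential in a power of $1/\varepsilon$.

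Target assignment with limited communication has mostly been studied in open space. Smith and Bullo [8] bound the worst-case completion time for agents in a cube. Yu, Chung and Voulgaris [11] obtain constant-factor distance guarantees for randomly placed robots in a square, ignoring collisions. The idea of collecting positions through moving relays and then assigning optimally comes from their rendezvous strategies, and our result for grids without holes is close in spirit to their work. On graphs with collisions, the goal swapping algorithm of [7] requires a consistent initial assignment. The closest work is that of Dergachev and Yakovlev [1], who remove this requirement in essentially our model. They prove that their algorithm reaches the formation, but give no guarantee relative to the optimum. We know of no earlier worst-case approximation factor in this model.

Several of our tools have relatives elsewhere. Portals are standard in planar distance oracles [9], where the number used by a vertex grows as $\varepsilon$ shrinks. Theorem 5 can be read as a metric counterpart of the projection closure for sparse graphs [2], with exactly $k$ portals per vertex. The constant $3-2/k$ also arises in randomized metric voting with $k$ candidates [4], from an inequality like the one in Lemma 6.

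Section II states the problem and gives an example. Section III develops the portal structure, and Section IV turns it into a protocol. Section V proves the lower bounds. Section VI combines the two into the classification, and Section VII concludes.

## II. FORMATION PATH PLANNING WITH LOCAL COMMUNICATION

Let $G=(V,E)$ be a finite connected simple graph with unit edge lengths and shortest path distance $dist$. Let $S,T\subseteq V$ be the start and goal sets, each of size $n\ge2$. They may overlap. In a time step, each agent waits or crosses an edge. Two agents *collide* if they occupy the same vertex or cross an edge in opposite directions. The *cost* of a run is the total number of edges crossed.

Join two agents if their distance is at most two, and call the resulting connected components *groups*. In a *protocol*, all agents run the same program. Each knows $G$, $T$, the time and its own vertex. At the beginning of a step, the members of a group may exchange any information, as in the relayed communication of [1]. Nothing passes between groups, and no marks can be left on the graph. Our randomized protocols use private coins, while our lower bounds also allow shared coins.

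**Problem 1 (Fully Distributed Formation Planning)** *Given $G$ and $T$, find a protocol that brings the agents to rest on $T$ without collision, for every $S$ and every outcome of the coins, at small expected cost.*

Let $\mathrm{OPT}$ be the minimum total distance of a bijection from $S$ to $T$, and let $\ell=\max_{s\in S,g\in T}dist(s,g)$. Let $\Delta$ be the largest distance between two goals, and $\tau$ the least number of edges of a tree containing $T$. Then
$$n-1\le\tau,\qquad \Delta\le\min\{\tau,2\ell\}.$$

**Definition 2** *The* price of locality *of a class $\mathcal G$ is the infimum of those $\alpha\ge1$ for which there are a function $f(n)=o(n)$ and protocols with*
$$\mathbb E[\mathrm{cost}]\le\alpha\,\mathrm{OPT}+f(n)\,\tau \tag{1}$$
*for all $G\in\mathcal G$ and all $S,T$. The* deterministic price *admits deterministic protocols only.*

The additive term accounts for searching the formation. If all goals but one are already occupied, the remaining agent may have to tour them to find the vacancy, as in the example of [8]. On the other hand, a term of order $n\tau$ would pay for every agent to pass through one fixed goal. Our upper bounds use only $f(n)=O(\log n)$, and our lower bounds hold for every $f(n)=o(n)$.

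As an example, take a warehouse in which many long aisles join a left wall to a right wall, with $m$ goals at each wall. One wall already has $m$ agents beside its goals. The other $m$ agents stand at the midpoints of a few of the aisles, and do not know which wall needs them. Finding them is too expensive, so each must guess, and a wrong guess triples its trip. A fair coin gives the factor $2$, whereas a deterministic rule can be made wrong every time. We will show that, asymptotically, no planar map is worse.

We need the centralized result of [12]. Since we allow the two sets to overlap, we include its short proof, phrased through the vertex ordering of [10].

**Lemma 3** *Let $X$ be a set of $n$ vertices and $\ell_X=\max_{x\in X,g\in T}dist(x,g)$. There is a collision-free plan from $X$ to $T$ that takes at most $n+\ell_X-1$ steps and whose cost is the minimum total distance of a bijection from $X$ to $T$.*

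PROOF. Take an integral flow of minimum total length with net outflow $1_X-1_T$. By linear programming duality, there is a function $d$ on $V$ that changes by at most one across every edge and rises by one along every edge carrying flow. Hence the flow is acyclic and its directed paths are shortest paths.

If the flow is zero, then $X=T$. Otherwise, let $g$ have inflow but no outflow. Then $g\in T\setminus X$ and its inflow is one. Following the flow backward from $g$ leads to $X$. Among the vertices of $X$ with a flow path to $g$, choose $s$ with $d(s)$ largest, and let its agent follow that path at once. Subtract the path from the flow. Schedule $X\setminus\{s\}$ and $T\setminus\{g\}$ recursively along the remaining flow, starting one step later.

At time $j\ge1$, any other agent on the chosen path has $d$ value at most $d(s)+j-1$. The first agent has value $d(s)+j$ until it reaches $g$, which no other agent visits. No edge is used in both directions, so there is no collision. The last departure is at time at most $n-1$, and every trip has length at most $\ell_X$. □

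## III. MINOR INDUCED PORTAL STRUCTURE

Throughout this section, $k,t\ge1$ are integers. We begin with a standard count for sparse graphs (see, e.g., [3]).

**Lemma 4** *There is $c_0=c_0(k,t)$ with the following property. Let $G$ have no $K_{k+1,t}$ minor, and let $\mathcal A,\mathcal B$ be families of connected vertex sets, all pairwise disjoint. If each member of $\mathcal A$ is adjacent to at least $k+1$ members of $\mathcal B$, then $|\mathcal A|\le c_0|\mathcal B|$.*

PROOF. By Mader's theorem [6], there is $D=D(k,t)$ such that every nonempty simple graph without a $K_{k+1,t}$ minor has a vertex of degree at most $D$.

Build a graph $J$ on $\mathcal B$, starting with no edges. For each $A\in\mathcal A$ in turn, choose $k+1$ members of $\mathcal B$ adjacent to $A$. If two of them are not yet joined in $J$, join one such pair. Since $J$ is a minor of $G$, each of its subgraphs has a vertex of degree at most $D$. Thus $J$ has at most $D|\mathcal B|$ edges and at most $2^D|\mathcal B|$ nonempty cliques.

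Every $A$ that added no edge chose a clique. No clique is chosen $t$ times, as this would give a $K_{k+1,t}$ minor. Hence $c_0=D+t2^D$ suffices. □

**Theorem 5** *Let $G$ have no $K_{k+1,t}$ minor, let $H\subseteq V$ be nonempty, and let $u,q$ be positive integers. There is a set $P$ of at most $c(k,t,q)|H|$ vertices, each within $qu$ of $H$, with the following property. For every vertex $s$ within $qu$ of $H$, there are at most $k$ vertices $p_i\in P$, each within $(q+2)u$ of $s$, such that*
$$\min_i\,\big[dist(s,p_i)+dist(p_i,h)\big]\le dist(s,h)+14u \tag{2}$$
*for every $h\in H$ with $dist(s,h)\le qu$.*

PROOF. For every $s\in V$ and $h\in H$ at distance at most $qu$, fix a shortest path from $s$ to $h$. In this proof, *path* means one of these. We construct sets $H=P_1\subseteq\dots\subseteq P_R$, where $R=2(q+1)^{k+1}$, and take $P=P_R$.

*Construction.* In round $i$, assign each vertex within $2u$ of $P_i$ to its nearest member of $P_i$, breaking ties by a fixed order. This gives $|P_i|$ disjoint connected *cells*. Two vertices of one cell are at distance at most $4u$.

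The *gate* of a path from $s$ is its first vertex that lies in a cell, and its *leg* is the part strictly before the gate. Its *level* is $\lceil dist(s,\mathrm{gate})/u\rceil\in\{0,\dots,q\}$. Levels never increase from one round to the next.

A *claw* consists of the legs of $k+1$ paths from a common vertex $s$ whose gates lie in $k+1$ different cells. In this situation $s$ lies in no cell, since otherwise all the gates would equal $s$. A claw is therefore connected, disjoint from all cells, and adjacent to $k+1$ of them.

Choose a maximal family of vertex-disjoint claws. By Lemma 4 it has at most $c_0|P_i|$ members. Form $P_{i+1}$ by adding to $P_i$ the vertices at positions $0,u,2u,\dots$ along each leg of each chosen claw. Then
$$|P_{i+1}|\le\big(1+c_0(k+1)q\big)|P_i|,$$
which gives the bound on $|P|$. Every added vertex lies on a path, so it is within $qu$ of $H$.

The construction has the following property.

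$(*)$ *In every claw of round $i$, some path has a smaller level in round $i+1$.*

Indeed, by maximality the claw has a vertex $v$ on a chosen claw, so $dist(v,P_{i+1})\le u$. Let $v$ be at position $x$ along one of its legs. The vertex at position $\max\{0,x-u\}$ of that leg is within $2u$ of $P_{i+1}$. So the gate either moves back by at least $u$ or moves to $s$, and in both cases the level drops.

*Selection of the portals of $s$.* We choose paths $\gamma_1,\gamma_2,\dots$ from $s$, together with nested intervals of rounds $I_0=\{1,\dots,R\}\supseteq I_1\supseteq\cdots$. Let $\gamma_1$ be any path from $s$.

Given $\gamma_j$, choose an interval $I_j\subseteq I_{j-1}$ on which its level is constant, with $|I_j|\ge|I_{j-1}|/(q+1)$. Let $p_j\in P$ be within $2u$ of the gate of $\gamma_j$ in some round of $I_j$. Then $dist(s,p_j)\le(q+2)u$, and the gate stays within $3u$ of $p_j$ throughout $I_j$. If every path from $s$ comes within $7u$ of one of $p_1,\dots,p_j$, we stop, and (2) follows from the triangle inequality. Otherwise, let $\gamma_{j+1}$ be a path that does not.

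Suppose that we reach $\gamma_{k+1}$. The interval $I_{k+1}$ contains two consecutive rounds $i$ and $i+1$. For $a<b$, in round $i$ the gate of $\gamma_a$ is within $3u$ of $p_a$, and the gate of $\gamma_b$ is more than $7u$ from $p_a$. The $k+1$ gates are thus more than $4u$ apart and lie in different cells. Their legs form a claw in which no level changes from round $i$ to round $i+1$. This contradicts $(*)$, so we stop with at most $k$ portals. □

The conclusion of Theorem 5 also holds with $k=1$ when $G$ is a *grid without holes*, that is, a box in $\mathbb Z^d$. Among the vertices within $qu$ of $H$, let $P$ be a maximal set with pairwise distances greater than $u$. Covering with cubes of side $u/d$ gives $|P|\le(2qd)^d|H|$. Each relevant $s$ is within $u$ of a member of $P$, which satisfies (2).

An agent does not know which of its portals leads to its eventual goal. The next lemma provides the probabilities with which it should guess.

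**Lemma 6** *Let $a_1,\dots,a_m\ge0$, with $1\le m\le k$. There is a probability vector $\pi$ such that*
$$\sum_{j\ne i}\pi_ja_j\le(1-1/k)\,a_i\quad\text{for all } i. \tag{3}$$

PROOF. If $m=1$ or some $a_j=0$, put all the probability on that index. Otherwise, apply the minimax theorem to the matrix with entries $a_j/a_i$ off the diagonal and zero on it. It suffices to show that whenever $w_i\ge0$ and $\sum_i w_ia_i=1$, some $j$ satisfies $a_j(W-w_j)\le1-1/m$, where $W=\sum_iw_i$. If no $j$ does, then
$$1=\sum_jw_ja_j>\Big(1-\frac1m\Big)\sum_j\frac{w_j}{W-w_j}\ge1.$$
The last inequality is Jensen's inequality for $x/(1-x)$ at the points $w_j/W$. This is a contradiction. □

We now combine all distance scales. Fix a goal $o\in T$, called the *root*.

**Definition 7** *Let $\rho\ge\Delta$ be an integer. An $(\alpha,\beta,\rho)$* portal system *is a set $P\supseteq T$, with a random vertex $p(s)\in P$ for each $s\in V$, such that:*

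1. *every $p\in P$ is within $\rho$ of $T$, and $\sum_{p\in P}dist(p,T)\le\beta$;*
2. *in every outcome, $p(s)=o$ or $dist(s,p(s))\le\rho$;*
3. *$\mathbb E[dist(s,p(s))+dist(p(s),g)]\le\alpha\,dist(s,g)+\beta/n$ for all $s\in V$ and $g\in T$.*

**Proposition 8** *Let $1/\varepsilon\ge16$ be an integer and $\rho=4\Delta/\varepsilon^2$. There is an $(\alpha,\beta,\rho)$ portal system with:*

*(a) $\alpha=3$ and $\beta=0$, on every graph;*

*(b) $\alpha=3-2/k+48\varepsilon$ and $\beta=O_{k,t,\varepsilon}(\tau\log n)$, if $G$ has no $K_{k+1,t}$ minor;*

*(c) $\alpha=1+48\varepsilon$ and $\beta=O_{d,\varepsilon}(\tau\log n)$, on a $d$-dimensional grid without holes.*

*The system is deterministic in (a), in (c), and in (b) when $k=1$.*

PROOF. Write $r=dist(s,T)$. For any vertex $p$ and goal $g$,
$$dist(s,p)+dist(p,g)\le dist(s,g)+2\,dist(s,p), \tag{4}$$
$$dist(s,o)+dist(o,g)\le dist(s,g)+2\Delta. \tag{5}$$
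For (a), take $P=T$. Let $p(s)$ be a nearest goal if $r\le\Delta$, and the root otherwise. Then (4) and (5) give $\alpha=3$.

For (b), put $q=3/\varepsilon^2$ and $u_0=\lceil\tau/n\rceil$. The *scales* are the numbers $u=2^ju_0\le\Delta$ with $j\ge0$. There are at most $1+\log_2n$ of them. For each scale, let $H_u$ be a maximal subset of $T$ with pairwise distances greater than $u$. A closed walk of length $2\tau$ visits all goals and $u\le\tau$, so $|H_u|\le2\tau/u$.

Let $P_u$ be the set given by Theorem 5 for $H_u,u,q$, and let $P=T\cup\bigcup_uP_u$. Each scale contributes at most $|P_u|\,qu\le2q\,c(k,t,q)\,\tau$ to the sum in condition 1. Also $(q+2)u\le\rho$. This proves condition 1, and it gives condition 2 for the choices below.

If $r>\Delta/\varepsilon$, set $p(s)=o$, and condition 3 follows from (5). Otherwise, if $r<u_0/\varepsilon$, let $p(s)$ be a nearest goal. By (4) the detour is at most $2u_0/\varepsilon\le6\tau/(\varepsilon n)$, which is covered by $\beta/n$.

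In the remaining case there is a scale with $u\le\varepsilon r<2u$. Since $r+u\le qu$, the vertex $s$ has portals $p_i\in P_u$. Put $a_i=dist(s,p_i)$, and choose $p(s)=p_i$ with the probability $\pi_i$ of Lemma 6. Fix a goal $g$, and take $h\in H_u$ within $u$ of $g$.

Suppose first that $dist(s,h)\le qu$. By (2), some $i$ satisfies
$$a_i+dist(p_i,g)\le dist(s,g)+16u. \tag{6}$$
Use (6) for this portal and (4) for the others. By (3), the expectation in condition 3 is at most
$$dist(s,g)+16u+2(1-1/k)a_i\le(3-2/k)\big(dist(s,g)+16u\big).$$
Since $u\le\varepsilon\,dist(s,g)$, this is at most $\alpha\,dist(s,g)$.

Suppose next that $dist(s,h)>qu$. Then $dist(s,g)>(q-1)u>r/\varepsilon$. Applying (6) to a nearest goal gives an index $i$ with $a_i\le r+16u\le2r$. By (3), $\mathbb E[dist(s,p(s))]\le2a_i\le4r$. By (4), the expectation in condition 3 is at most $(1+8\varepsilon)dist(s,g)$.

For (c), use the same proof with $k=1$ and the grid version of Theorem 5. When $k=1$, no random choice is made. □

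## IV. A FULLY DISTRIBUTED PLANNING ALGORITHM

Fix an $(\alpha,\beta,\rho)$ portal system and an integer $1/\varepsilon\ge16$. From $G$ and $T$, every agent computes the same three subgraphs.

The first is a *network* $N$. By [5], every connected weighted graph with a root has a spanning tree that weighs at most twice the minimum and stretches distances from the root by at most three. Apply this to the metric on $T$, whose minimum spanning tree weighs at most $2\tau$. Replace the tree edges by shortest paths, and add a shortest path from each portal to $T$. The resulting connected subgraph $N$ contains $P$ and has at most $4\tau+\beta$ edges. Inside $N$, every vertex is within $3\Delta+\rho\le4\rho$ of $o$.

The second is the *relay tree*, a spanning tree of $G$ rooted at $o$. It consists of a breadth-first tree of $N$, together with an edge from each vertex outside $N$ to a neighbor closer to $N$. The third is a breadth-first tree $F$ of $G$, also rooted at $o$.

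The agent starting at $s$ draws $p(s)$ and creates a *token*, which holds its memory and a *route*, a shortest path from $s$ to $p(s)$. The token is *near* if its route has length at most $\rho$. Otherwise it is *far*, in which case $p(s)=o$ and we take the route in $F$.

Tokens pass one another by a form of the goal switching in [10]. Suppose that a token is at $v_0$ and its route continues through occupied vertices $v_1,\dots,v_{j-1}$ to a vacant vertex $v_j$, where $j\ge1$. In a *jump*, the agents on $v_0,\dots,v_{j-1}$ all advance one edge. They exchange tokens so that the jumping token arrives at $v_j$ and every other token keeps its vertex. A jump takes one step, and its cost equals the progress of the jumping token.

All ties below are broken by a fixed order of the vertices.

**Schedule 9 (Portal Schedule)**

**Approach phase** *($\rho/\varepsilon^2$ steps).* A group is *settled* if it has at least $1/\varepsilon$ members or occupies a vertex of $N$. In every step, each unsettled group that contains a near token makes one near token jump.

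**Upward phase** *($5\rho$ steps).* Each group containing a near token *reports*. Its tokens become *registered*, and its vertex nearest to $N$ becomes its *port*. The token at the port records the port and the vertices of the group. Let $U$ be the union of the relay tree paths from the ports to $o$.

For $j=5\rho,\dots,1$, the following takes place at each vertex $v$ of depth $j-1$ that has children in $U$. The agents on those children pool their records. If $v$ is vacant, one of them steps onto $v$ with the records. Otherwise they hand the records to the token on $v$, which becomes registered and notes that $v$ was occupied.

**Collection phase.** A *block* is a connected component of the occupied vertices in $F$. In every step, each block that contains an unregistered token but not $o$ makes its deepest unregistered token jump to the parent of the block's top vertex. If several blocks want the same vertex, only one jumps. The phase ends when the token on $o$ finds that the registered tokens and the unregistered tokens of its own block total $n$.

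**Downward phase** *($5\rho$ steps).* The token on $o$ now knows all positions. It computes the set $X$ that will be occupied at the end of this phase. It sends its block a message containing $X$, the ports and the time at which the phase ends.

For $j=1,\dots,5\rho$, every vertex $c\in U$ of depth $j$ receives the message from the agent on its parent. That agent hands the message over if $c$ is occupied, and steps onto $c$ otherwise. Finally, each port passes the message to its group.

**Transfer phase.** All agents compute the same plan from $X$ to $T$ by Lemma 3 and execute it.

**Lemma 10** *Schedule 9 is a collision-free protocol that reaches $T$ within $n+3\ell+(21+\varepsilon^{-2})\rho$ steps.*

PROOF. In the approach phase, the required jump exists. Otherwise the rest of the route would be occupied, and the group would contain a vertex of $N$. A jump ends on a vacant vertex adjacent to its group. Different groups are at distance at least three, so their jumps do not interfere.

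Every near token is within $\rho$ of $N$, so $U$ has depth at most $5\rho$. Each vertex of $U$ is a port or has a child in $U$. By induction, when upward step $j$ begins, every vertex of $U$ at depth $j$ holds a registered token with the records of its subtree. Siblings are within distance two, so they can carry out the step. If $U$ is nonempty, the token on $o$ ends up with all records and can reconstruct the positions of all registered tokens. If $U$ is empty, no token is registered.

Unregistered tokens are far and have not yet moved, so they start the collection phase within $\ell$ of $o$. Blocks that want the same vertex have their top vertices within distance two and can agree on which one jumps. Consider an unregistered token whose block does not contain $o$. After one step, the parent of the block's top vertex is occupied. The token either is on that vertex or is joined to it by occupied ancestors, because only a deepest unregistered token may have left the block. So the top of its block gets closer to $o$ in every step. The block containing $o$ loses no vertex, and the phase ends within $\ell$ steps.

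Registered tokens keep their vertices during collection. Hence a vertex of $U$ is vacant at the start of the downward phase only if its agent stepped to the parent in the upward phase. It follows that a vertex has at most one vacant child in $U$, and has one only if it was itself vacant when the upward phase began. By induction, after downward step $j$ all vertices of $U$ at depth $j$ are occupied and informed.

Those that were occupied when the upward phase began are not left again. So, at the end, all vertices of each reporting group are occupied and its port is informed. Every agent therefore receives the message, through the root's block, through $U$, or through a reporting group.

Before the transfer phase, a token travels at most $\max\{\rho,\ell\}+10\rho$. Thus $\ell_X\le2\ell+11\rho$. Adding the lengths of the five phases gives the bound. □

**Lemma 11** *The expected cost of Schedule 9 is at most $(1+8\varepsilon)\alpha\,\mathrm{OPT}+16\tau+6\beta$.*

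PROOF. Let $s_i\mapsto g_i$ be an optimal assignment, and put
$$Z=\sum_i\big[dist(s_i,p(s_i))+dist(p(s_i),g_i)\big].$$
By Definition 7, $\mathbb E[Z]\le\alpha\,\mathrm{OPT}+\beta$.

Token $i$ first follows its route to some vertex $x_i$. It then makes some number $w_i$ of moves in the upward and downward phases, where $\sum_iw_i\le2|E(U)|$. The transfer phase costs no more than sending each token $i$ to $g_i$. Since $x_i$ lies on a shortest path from $s_i$ to $p(s_i)$,
$$\mathrm{cost}\le\sum_i\big[dist(s_i,x_i)+dist(x_i,g_i)+2w_i\big]\le Z+4|E(U)|. \tag{7}$$

We have $|E(U)|\le|E(N)|+\sum_Kdist(K,N)$, where $K$ ranges over the reporting groups. Groups that meet $N$ contribute nothing. A group with at least $1/\varepsilon$ members is no farther from $N$ than the shortest route length among its tokens. This is at most $\varepsilon$ times the sum of their route lengths, so these groups contribute at most $\varepsilon Z$ together.

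Let $\nu$ near tokens be in unsettled groups at the end of the approach phase. These groups contribute at most $\nu\rho$. A settled group does not move, so its tokens stay in settled groups. The $\nu$ tokens were therefore in unsettled groups throughout, and every step had at least $\varepsilon\nu$ jumps. The routes have total length at most $Z$, so $\varepsilon\nu\cdot\rho/\varepsilon^2\le Z$. This gives $\nu\rho\le\varepsilon Z$.

Hence $|E(U)|\le4\tau+\beta+2\varepsilon Z$. Substitute this in (7) and take expectations. □

Applying Proposition 8 and Lemmas 10 and 11 with $1/\lceil96/\varepsilon\rceil$ in place of $\varepsilon$ gives the upper bounds.

**Theorem 12** *Let $0<\varepsilon\le1$. There are protocols for Problem 1 that always converge within $n+O(\ell/\varepsilon^4)$ steps and have expected cost at most:*

*(a) $(3+\varepsilon)\mathrm{OPT}+16\tau$, on every graph;*

*(b) $(3-2/k+\varepsilon)\mathrm{OPT}+O_{k,t,\varepsilon}(\tau\log n)$, on graphs with no $K_{k+1,t}$ minor;*

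*(c) $(1+\varepsilon)\mathrm{OPT}+O_{d,\varepsilon}(\tau\log n)$, on $d$-dimensional grids without holes.*

*They are deterministic in (a), in (c), and in (b) when $k=1$.*

If the goals form a connected shape, then $\tau=n-1$, and the additive terms amount to $O(\log n)$ moves per agent. If also $S\cap T=\emptyset$, then $\mathrm{OPT}\ge n$, and (a) is a constant-factor guarantee on every graph with no additive term. For fixed parameters, all computations take polynomial time once $\tau$ is replaced by the weight of a minimum spanning tree of $T$ in the definition of $u_0$.

## V. MATCHING LOWER BOUNDS

A *$(k,M,L)$ junction* is built from disjoint connected graphs, namely $k$ *hubs* and $M$ *rooms*. Each hub is joined to each room by a *corridor*, a path of length $L$. There may also be any number of *long paths*, of length $3L$, between the hubs and rooms. All these paths have new, pairwise disjoint interiors.

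A class *has $k$-junctions* if, for every $M$, there is a number $b$ such that for all large $L$ the class contains a $(k,M,L)$ junction whose hubs and rooms have $b$ vertices in total.

**Theorem 13** *If $k\ge2$ and $\mathcal G$ has $k$-junctions, then its price of locality is at least $3-2/k$, and its deterministic price is at least $3$.*

PROOF. Let $m$ be large, $n=km$ and $M=2m^3$. Take a junction in which $L$ is a multiple of $m$ and $L\ge m(b+k)$. Put $\lambda=L-L/m$. Asymptotic notation refers to $m\to\infty$ with $k$ fixed. Let $dist^*\le dist$ be the distance obtained by giving length zero to the edges inside hubs and rooms.

*The instances.* At each hub choose $m$ corridors, and make the first interior vertex of each a goal. Choose a hub $I$ uniformly at random. At every other hub, start $m$ agents on the second interior vertices of the chosen corridors. The remaining $m$ *room agents* start in distinct rooms chosen uniformly at random, each at a fixed vertex of its room. In every outcome,
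$$\mathrm{OPT}\le(1+O(1/m))\,mL,\qquad\tau\le(k+1)L. \tag{8}$$

Fix a protocol and all its random bits. We will also run its program with some agents deleted. In these auxiliary runs collisions are ignored, and an agent waits whenever the program gives it no instruction.

*Guesses.* Run a room agent $a$ alone, until it first reaches a vertex $x$ at $dist^*$ equal to $\lambda$ from its room. If $x$ is on a corridor, the hub of that corridor is the *guess* of $a$. If $x$ is on a long path, or is never reached, $a$ has no guess. The guess is independent of $I$, so it equals $I$ with probability at most $1/k$.

*Isolation.* Now run all agents except $a$, for as long as their total distance is at most $3mL$. Call a room *disturbed* if some agent comes within $dist^*$ at most $\lambda+2$ of it during this run. Different rooms are at least $2L$ apart. An agent must therefore travel at least $2L/m-4\ge L/m$ between disturbing two rooms, and at most $n+3m^2$ rooms are disturbed. Given $I$ and the other starts, the room of $a$ is uniform among $M-m+1$ rooms. It is thus disturbed with probability $O(1/m)$.

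Call $a$ *misled* if it does not guess $I$ and its room is not disturbed. This has probability at least $1-1/k-O(1/m)$.

*The cost.* Suppose that the actual run costs at most $3mL$, and let $a$ be misled. By induction on time, the actual run agrees with the two auxiliary runs until $a$ is at $dist^*$ equal to $\lambda$ from its room. Indeed, up to that moment every other agent is more than two edges from $a$, so no group is changed by its presence. All goals are at least $L-1\ge\lambda$ from the room, so $a$ does reach $x$.

Let $\varphi(v)=dist^*(v,I)$. The agent starts with $\varphi=L$. A path from $x$ to $I$ has three options:

- returning to the room, for a length of at least $\lambda+L$;
- continuing to a hub other than $I$, for a length of at least $(L-\lambda)+2L$;
- completing a long path, for a length of at least $3L-\lambda$.

Hence $\varphi(x)\ge L+\lambda$, and $a$ makes at least $\lambda$ moves that increase $\varphi$.

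Every move changes $\varphi$ by at most one. The sum of $\varphi$ over the starts exceeds its sum over the goals by at least $mL-km$, and each increasing move must be offset by a further decreasing move. Therefore
$$\mathrm{cost}\ge mL-km+2\lambda\cdot\#\{\text{misled agents}\}. \tag{9}$$
The right side is less than $3mL$, so (9) also holds when the cost exceeds $3mL$.

Averaging over the instances and the random bits, some instance has expected cost at least $(3-2/k-O(1/m))\,mL$. By (8), $f(n)\tau=o(mL)$. Letting $m\to\infty$ in (1) gives $\alpha\ge3-2/k$.

For a deterministic protocol, the guess depends only on the room. Fix a hub $I$ that is guessed from at most half of the rooms, and draw the $m$ rooms from the others, of which there are at least $m^3$. Each room agent is now misled with probability $1-O(1/m)$, and (9) gives $\alpha\ge3$. □

The proof uses disjoint start and goal sets and puts no limit on time, memory or message size. With $L$ large enough, it applies to any fixed communication range.

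## VI. INTEGER EDGE LENGTHS AND GRIDS

An edge of integer length that carries bumper to bumper traffic is a subdivided edge [10]. A family of maps with arbitrary integer edge lengths is therefore a class closed under subdivision. For such a class, let $k(\mathcal G)$ be the supremum of the integers $k$ such that, for every $t$, some member of $\mathcal G$ has a $K_{k,t}$ minor. If no positive $k$ qualifies, put $k(\mathcal G)=1$.

**Theorem 14** *Let $\mathcal G$ be a class of connected graphs closed under edge subdivision, and let $k=k(\mathcal G)$. The price of locality of $\mathcal G$ is $3-2/k$, read as $3$ when $k=\infty$. Its deterministic price is $1$ if $k=1$, and $3$ otherwise.*

PROOF. If $k$ is finite, then $\mathcal G$ excludes $K_{k+1,t}$ as a minor for some $t$. All the upper bounds therefore follow from Theorem 12. This also settles the case $k=1$.

For the lower bounds, let $j$ be an integer with $2\le j\le k$. Given $M$, take a member of $\mathcal G$ with a $K_{j,M}$ minor. Since the graph is connected, the branch sets of the minor extend to a partition of its vertices into connected sets. Use these as the hubs and rooms. Subdivide one edge between each hub and each room to length $L$, and every other edge between different sets to length $3L$. Thus $\mathcal G$ has $j$-junctions. Apply Theorem 13 with $j=k$, or let $j\to\infty$ if $k=\infty$. □

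Trees have $k=1$. Graphs embeddable in a fixed surface have $k=2$, because $K_{2,t}$ is planar and $K_{3,t}$ does not embed for large $t$. Graphs of treewidth at most $w$ have $k=w$, because $K_{w,t}$ has treewidth at most $w$ and $K_{w+1,w+1}$ has treewidth $w+1$.

Grids are not closed under subdivision, but the same bounds decide their price. A *grid with holes* is a finite connected induced subgraph of $\mathbb Z^d$.

**Theorem 15** *The price of locality is $1$ for grids without holes of any fixed dimension, $2$ for two-dimensional grids with holes, and $3$ for grids with holes of any fixed dimension $d\ge3$. The deterministic prices are $1$, $3$ and $3$, respectively.*

PROOF. Planar graphs have no $K_{3,3}$ minor, so Theorem 12 gives all the upper bounds.

In the plane, take the hubs $\{0\}\times[1,2M]$ and $\{2L\}\times[1,2M]$, the rooms $(L,2j)$ for $1\le j\le M$, and corridors along the rows $y=2j$. This is an induced $(2,M,L)$ junction.

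In space, for $1\le i\le k$ and $1\le j\le M$, take the hubs $\{0\}\times\{2i\}\times[1,2M]$, the rooms $\{L\}\times[1,2k]\times\{2j\}$, and the corridors $[0,L]\times\{2i\}\times\{2j\}$. For $L\ge2$, this is an induced $(k,M,L)$ junction for every $k$. Theorem 13 gives the lower bounds. □

## VII. CONCLUSION AND FUTURE WORK

We determined the asymptotic factor in total distance that is lost by removing the central planner from formation path planning, for grids and for all graph classes closed under subdivision. The factor is set by the number of directions among which an isolated agent must guess. It can be approached without collisions and with convergence time $n+O(\ell)$ for fixed accuracy.

Two questions remain. The constant in Theorem 5 is very large, and a bound polynomial in $1/\varepsilon$ for planar maps would bring the protocol closer to practice. Also, Schedule 9 eventually gathers all positions at one agent. We do not know whether the same factors can be reached with a polylogarithmic number of bits per agent, apart from the map and the goals.
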